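# From prediction to coefficient estimation in inductive matrix completion: the optimal leading constant

Claude

*Autonomous unpublished manuscript*

## Abstract

For inductive matrix completion with a bounded signal and $m$ observations from an unknown sampling distribution, Mai (2022) proved a rank-$r$ oracle inequality for a truncated predictor. Its leading constant is $1+\delta$ and its remainder is $r(p+k)/m$, up to a logarithm. We determine how much of this can be achieved, in expectation, by an estimator of the $p\times k$ coefficient matrix itself.

Suppose that the sampling probabilities lie between known multiples $a<1<b$ of the uniform probability, and put $\psi(x)=(1+x)^2/(4x)$. In the worst case over the side information, the threshold for the leading constant is exactly $\psi(\psi(b/a))$. Above it, the low-rank remainder is attainable up to a logarithm. Below it, the best remainder has order $\min(1,pk/m)$, the rate obtained by ignoring the rank.

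For unrestricted sampling, no finite leading constant helps. This already happens for tall matrices with centered columns and, up to logarithms, for Gaussian side information under mild conditions on the dimensions.

## 1 Introduction

In inductive matrix completion, one observes $m$ noisy entries of a matrix $XM^*Z$. The side information $X,Z$ is known and the $p\times k$ coefficient matrix $M^*$ is not. Most methods return an estimate $\widehat M$ and predict with $X\widehat MZ$; see [11, 22, 20] for recent guarantees.

The quasi-Bayesian method of Mai [13], which builds on [14], instead averages entrywise truncations of matrices $XMZ$. Assume that $XM^*Z$ is bounded and the noise is sub-exponential. After integration over the confidence level, Theorem 3 of [13] gives a predictor $\widehat F$ with

$$
\mathbb E\|\widehat F-XM^*Z\|_\Pi^2\le\inf_{r\ge1}\ \inf_{{\rm rank}(\bar M)\le r}\Big\{(1+\delta)\|X\bar MZ-XM^*Z\|_\Pi^2+c\,\frac{r(p+k)\,\ell}{m}\Big\}.\tag{1}
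$$

Here $\Pi$ is the sampling distribution, which is arbitrary and unknown, and $\ell=\log(2+mpk\|X\|_F\|Z\|_F\|\bar M\|_F)$. The constant $c$ depends on $\delta$ and on the signal and noise bounds.

The truncation is presented in [13] as a technical device. For the fully observed model, that paper also suggests recovering a coefficient matrix by least squares projection. Projection costs nothing when $\Pi$ is known, since one can then project in the norm of the loss. It is natural to hope that (1) holds for some $X\widehat MZ$ when $\Pi$ is unknown too.

We show that it does not, and we compute the loss. If the sampling probabilities are only known to lie between $a$ and $b$ times the uniform probability, projection multiplies the bound by at most the Kantorovich constant $\psi(b/a)$, familiar from the study of least squares with wrong weights [1]. The optimal constant, in the worst case over $X$ and $Z$, is the smaller number $\psi(\psi(b/a))$, which still exceeds one. Any constant below it forces the remainder $\min(1,pk/m)$, even against rank-one competitors. Thus order $pk$ observations are needed where the truncated predictor needs about $p+k$. Our lower bounds use what (1) allows: $M^*$ may have high rank, and $X\bar MZ$ may be large on rarely sampled entries.

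The closest earlier results concern linear regression without assumptions on the design. Shamir [17] showed that estimators returning a linear function can have trivial risk, while truncated least squares attains the parametric rate [16]; see also [18]. We borrow from this work the use of rare points of high leverage. Its obstruction does not apply here, because our true signal lies in a known bounded convex subset of the linear model, on which least squares has the parametric rate. What fails is adaptation to low rank. Other separations between proper and improper estimators appear in classification [6, 2], which inspired the hidden supports of Section 3, and in the optimal constants for density estimation [3]. To our knowledge, neither the threshold nor the lower bounds below were known.

Section 2 determines the threshold. Section 3 treats unrestricted sampling and more natural side information. Section 4 lists open questions, and the proofs are collected in Appendix A.

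### 1.1 Notations

We write $[n]=\{1,\dots,n\}$. For a matrix $F$, $\|F\|_F$ is the Frobenius norm and $\|F\|_\infty$ is the largest absolute entry. For a distribution $\Pi$ on positions, $\|F\|_\Pi^2=\sum_x\Pi_xF_x^2$. The standard basis vectors are $\mathbf e_u$, the identity matrix is $\mathbf I_k$, and ${\rm I}(\cdot\,;\cdot)$ is mutual information. The letters $c,c_0$ denote positive constants, which are numerical unless stated otherwise and may change between lines.

## 2 Sampling comparable to the uniform distribution

### 2.1 Model

Let $X\in\mathbb R^{n\times p}$ and $Z\in\mathbb R^{k\times q}$ be known, and put $F^*=XM^*Z$. We observe the pairs $(\mathcal I_i,Y_i)$, where

$$
Y_i=F^*_{\mathcal I_i}+\mathcal E_i,\qquad i=1,\dots,m,
$$

and the positions $\mathcal I_i$ are i.i.d. with unknown law $\Pi$ on $[n]\times[q]$.

**Assumption 1.** $\|F^*\|_\infty\le C$ for a known $C>0$.

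**Assumption 2.** The $\mathcal E_i$ are independent of each other and of the positions. They are centered, with variances at most a known $\sigma^2$.

**Assumption 3.** $a\le nq\,\Pi_x\le b$ for every position $x$, where $0\le a<1<b<\infty$ are known.

A *coefficient estimator* is any, possibly randomized, function $\widehat M$ of the data with values in $\mathbb R^{p\times k}$. Its rank and norm are unrestricted. We compare its risk with the rank-$r$ approximation error:

$$
\mathcal R(\widehat M)=\mathbb E\|X\widehat MZ-F^*\|_\Pi^2,\qquad
\mathcal A_r=\inf_{{\rm rank}(\bar M)\le r}\|X\bar MZ-F^*\|_\Pi^2 .
$$

We also write $\mathcal L=\{XMZ:M\in\mathbb R^{p\times k}\}$ and $\mathcal B=\{F\in\mathcal L:\|F\|_\infty\le C\}$.

### 2.2 Theoretical results

For $a>0$, put

$$
\kappa=\frac ba,\qquad K=\psi(\kappa),\qquad A^*=\psi(K)=\frac{(\kappa^2+6\kappa+1)^2}{16\kappa(\kappa+1)^2}.
$$

For $a=0$, put $A^*=\infty$. We begin with the lower bound.

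**Theorem 1.** Fix $0\le a<1<b$ and $0\le A<A^*$. There is $c=c(a,b,A)>0$ with the following property. For all $p\ge3$ and $k,m\ge1$, there is a matrix $X$ with $p$ orthogonal columns and at most $c^{-1}\max(pk,m)$ rows such that, with $Z=\mathbf I_k$, every coefficient estimator satisfies

$$
\mathcal R(\widehat M)\ge A\,\mathcal A_1+c\,C^2\min\Big(1,\frac{pk}m\Big)
$$

for some $(\Pi,M^*)$ obeying Assumptions 1 and 3. This holds for every fixed noise law obeying Assumption 2, including zero noise.

In this example, the norms of $X$, $Z$ and the rank-one competitor are polynomial in $p$ and $k$. Hence (1) holds there with a remainder of order $(p+k)\log(mpk)/m$.

The next theorem shows that no side information can force a constant larger than $A^*$.

**Theorem 2.** Let $a>0$ and $\delta\in(0,1]$. For all $X$, $Z$ and $m$, there is a coefficient estimator such that, whenever Assumptions 1–3 hold,

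$$
\mathcal R(\widehat M)\le\min_{r\ge1}\Big\{(1+\delta)A^*\mathcal A_r+c_\kappa\Big(\sigma^2+\frac{C^2}{\delta^2}\Big)\frac{r(p+k)\log(2m)}m\Big\},
$$

where $c_\kappa$ depends only on $\kappa$.

This estimator comes from a minimax theorem, and we make no claim about computing it. To combine the two results, define the optimal remainder for given $p,k,m,r$ by

$$
\Delta(A)=\sup_{n,q,X,Z}\ \inf_{\widehat M}\ \sup\big\{\mathcal R(\widehat M)-A\,\mathcal A_r\big\},
$$

where the inner supremum is over all models obeying Assumptions 1–3.

**Corollary 1.** Let $p\ge3$, $r\ge1$ and $\sigma\le C$. With implied constants depending only on $a,b,A$,

$$
\Delta(A)\asymp C^2\min\Big(1,\frac{pk}m\Big)\quad\text{if }0\le A<A^*,\qquad
\Delta(A)\lesssim C^2\,\frac{r(p+k)\log(2m)}m\quad\text{if }A>A^*.
$$

The upper bound in the first case follows from $\widehat M=0$ and Theorem 4(a) below. The rest follows from Theorems 1 and 2, since $\mathcal A_r\le\mathcal A_1$.

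**Remark 1.** By Lemma 2, projecting the predictor of [13] onto $\mathcal L$ gives the leading constant $(1+\delta)K$. For $\kappa=4$ we have $K\approx1.56$ and $A^*\approx1.05$. For $\kappa=100$ we have $K\approx25.5$ and $A^*\approx6.89$.

**Remark 2.** The proof explains the second application of $\psi$. A coefficient estimator can stay in $\mathcal B$, which loses up to a factor $K$ against an unconstrained predictor. It can also imitate the competitor, which loses up to a factor $K$ on the entries where the competitor is large. A fixed convex combination of these two choices loses only $\psi(K)$.

## 3 Unrestricted sampling

### 3.1 Model

We now drop Assumption 3, as in [13]. The example behind Theorem 1 has two rows of high leverage. With unrestricted sampling such rows are unnecessary, and the following condition suffices.

**Assumption 4.** We have $n>p\ge3$, and there are integers $1\le s,t\le p-1$ such that:

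1. Any $p$ of the first $p+1$ rows of $X$ are linearly independent.
2. Any values in $[-1,1]$, prescribed on at most $s+2$ coordinates, extend to a vector in the column space of $X$ with all entries in $[-1,1]$.
3. The row space of $Z$ contains vectors $\phi_1,\dots,\phi_t$ with $\phi_j(l)=\mathbf 1_{\{j=l\}}$ for $l\le t$, and $\sum_j\phi_j(l)^2\le1/(10\log(nq))$ for $l>t$.

### 3.2 Theoretical results

**Theorem 3.** Let Assumption 4 hold, and fix any noise law obeying Assumption 2. For every $m$ and every coefficient estimator, there are $\Pi$, a matrix $M^*$ obeying Assumption 1, and a rank-one matrix $\bar M$ such that

$$
\|X\bar MZ-F^*\|_\Pi=0\qquad\text{and}\qquad\mathcal R(\widehat M)\ge2^{-10}C^2\min\Big(1,\frac{st}m\Big).
$$

The approximation error is zero, so enlarging the leading constant has no effect.

**Corollary 2.**

(a) Let $n=p+1\ge6$ and $q=k\le p$. Let the columns of $X$ be an orthonormal basis of the vectors with zero sum, and let $Z=\mathbf I_k$. Then the conclusion of Theorem 3 holds with lower bound $c\,C^2\min(1,pk/m)$ and with $\|\bar M\|_F\le Cp\sqrt k$.

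(b) Let $X$ and $Z$ have i.i.d. standard Gaussian entries, with $n>p$, $q>k$ and $\min(p,k)\ge c_0\log^2(nq)$. With probability at least $1-3/(nq)$, the conclusion of Theorem 3 holds with lower bound

$$
c\,C^2\min\Big(1,\frac{pk}{m\log^2(nq)}\Big)
$$

and with $\|\bar M\|_F\le C(nq)^4$.

Part (a) is ordinary matrix completion for a matrix whose columns sum to zero. Requiring the estimate to satisfy this true constraint raises the remainder from about $(n+q)/m$ to $\min(1,nq/m)$. Part (b) uses the distribution of side information chosen for the simulations in [13]. The bounds on $\|\bar M\|_F$ keep the factor $\ell$ in (1) logarithmic.

Our last result follows from standard tools. It shows that $pk/m$ is the correct order and gives two ways to avoid the loss.

**Theorem 4.** Let Assumptions 1 and 2 hold, with $X,Z,\Pi$ arbitrary, and let $\delta\in(0,1]$.

(a) Least squares over $\mathcal B$ satisfies $\mathcal R(\widehat M)\le(2\sigma^2+36C^2)pk/m$.

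(b) Given any predictor $\widehat F$ and $N$ further independent positions from $\Pi$, without responses, there is a coefficient estimator with

$$
\mathcal R(\widehat M)\le(1+\delta)\,\mathbb E\|\widehat F-F^*\|_\Pi^2+\frac{36C^2pk}{\delta N}.
$$

(c) If, in (b), $\Pi$ is a product of two unknown marginals, there is a coefficient estimator with

$$
\mathcal R(\widehat M)\le(1+\delta)^2\,\mathbb E\|\widehat F-F^*\|_\Pi^2+\frac{72C^2(p+k)}{\delta N}.
$$

Responses can always be discarded, so Theorems 1 and 3 apply in the setting of (b) with $m+N$ in place of $m$. For $N\ge\max(m,pk)$, they give a remainder of order $pk/N$, the same order as the last term in (b).

## 4 Discussion and conclusion

The oracle inequality of [13] depends on allowing the predictor to leave the linear model. An estimator that stays in the model must, in the worst case, accept either a leading constant of at least $\psi(\psi(b/a))$ or the remainder of full-rank regression. The difficulty lies in learning the sampling distribution, since it persists without noise and is removed by enough unlabeled positions.

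We have not determined the remainder at $A=A^*$, the threshold for incoherent side information, or whether Theorem 2 can be achieved efficiently.

## A Appendix: proofs

### A.1 Preliminary lemmas

The first two lemmas are classical.

**Lemma 1 (Kantorovich's inequality).** If a random variable $W$ takes values in $[\alpha,\kappa\alpha]$ with $\alpha>0$, then $\mathbb EW\cdot\mathbb EW^{-1}\le\psi(\kappa)$.

*Proof.* We have $W+\kappa\alpha^2/W\le(1+\kappa)\alpha$. Take expectations and apply the arithmetic–geometric mean inequality. ∎

**Lemma 2.** Let Assumption 3 hold with $a>0$. Let $g$ be the Frobenius projection of a matrix $f$ onto a closed convex set containing $F^*$. Then $\|g-F^*\|_\Pi^2\le K\|f-F^*\|_\Pi^2$.

*Proof.* Put $D=g-F^*$ and assume $D\ne0$. The projection property and Cauchy–Schwarz give

$$
\|D\|_F^4\le\langle f-F^*,D\rangle^2\le\|f-F^*\|_\Pi^2\sum_xD_x^2/\Pi_x .
$$

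Lemma 1, with probabilities $D_x^2/\|D\|_F^2$, gives $\|D\|_\Pi^2\sum_xD_x^2/\Pi_x\le K\|D\|_F^4$. Combine the two inequalities. ∎

The next lemma is the main step toward Theorem 2.

**Lemma 3.** Let $(\Pi,F^*,\bar F)$ be a random triple with finitely many values, where $\Pi$ obeys Assumption 3 with $a>0$, $F^*\in\mathcal B$ and $\bar F\in\mathcal L$. Given the triple, draw a position $e\sim\Pi$. Given the triple and $e$, let $Y$ have mean $F^*_e$ and variance at most $\sigma_0^2$. Then, for each $\delta\in(0,1]$, there is a nonrandom $H\in\mathcal L$ with

$$
\mathbb E\|H-F^*\|_\Pi^2\le(1+\delta)A^*\,\mathbb E\|\bar F-F^*\|_\Pi^2+c_\kappa\Big(\sigma_0^2+\frac{C^2}{\delta^2}\Big)\,{\rm I}\big(\bar F;(e,Y)\big).
$$

*Proof.* For a nonrandom matrix $f$, write $R(f)=\mathbb E\|f-F^*\|_\Pi^2=\mathbb E(f_e-F_e^*)^2$. Let $G_0$ minimize $R$ over $\mathcal B$. Lemma 2, applied to the projection onto $\mathcal B$, gives

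$$
R(G_0)\le K\,R(f)\qquad\text{for every }f\in\mathbb R^{n\times q}.\tag{2}
$$

Define

$$
G=\mathbb E\bar F,\qquad h=\frac{K+1}{2K},\qquad H=(1-h)G_0+hG\in\mathcal L .
$$

Note that $1/2\le h\le1$ and $Kh^2=A^*$. Put

$$
\epsilon=\frac{\delta}{20\sqrt K},\qquad S=\{x:|G_x|>C/\epsilon\},\qquad y=\mathbb E[G_e^2\mathbf 1_{e\in S}].
$$

*Step 1: interpolation.* Consider the polynomial $\varphi(u)=R\big(G_0+u(G-G_0)\mathbf 1_{S^c}\big)$, where the indicator acts entrywise. Every polynomial of degree at most two satisfies

$$
\varphi(h)=A^*\varphi(1)-\frac{K-1}{4K}\big[K\varphi(2h)-\varphi(0)\big],
$$

as one checks on $1$, $u$ and $u^2$. The bracket is nonnegative by (2), so $\varphi(h)\le A^*\varphi(1)$.

On $S$ we have, entrywise, $|H-F^*|\le(h+2\epsilon)|G|$ and $|G_0-F^*|\le2\epsilon|G|$. Hence

$$
R(H)\le\varphi(h)+(h+2\epsilon)^2y,\qquad
\varphi(1)\le\mathbb E[(G_e-F_e^*)^2\mathbf 1_{e\notin S}]+4\epsilon^2y .
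$$

Together these give

$$
R(H)\le A^*\,\mathbb E[(G_e-F^*_e)^2\mathbf 1_{e\notin S}]+h^2\big[(1+4\epsilon)^2+4K\epsilon^2\big]y.\tag{3}
$$

*Step 2: positions in $S$.* For $x\in S$, Cauchy–Schwarz gives

$$
(1-\epsilon)^2G_x^2\le\big(\mathbb E[\bar F_x-F_x^*]\big)^2\le\mathbb E\big[\Pi_x(\bar F_x-F^*_x)^2\big]\,\mathbb E\Pi_x^{-1}.
$$

Multiply by $\mathbb E\Pi_x$, apply Lemma 1 and sum over $S$:

$$
(1-\epsilon)^2y\le K\,\mathbb E[(\bar F_e-F_e^*)^2\mathbf 1_{e\in S}].\tag{4}
$$

*Step 3: positions outside $S$.* Let $P$ be the joint law of $\bar F$ and $(e,Y)$, and let $Q$ be the product of these two marginals. Write $J={\rm I}(\bar F;(e,Y))$, which is the Kullback–Leibler divergence of $P$ from $Q$. Put

$$
\xi=(G_e-Y)(\bar F_e-G_e)\mathbf 1_{e\notin S},\qquad v=\mathbb E[(\bar F_e-G_e)^2\mathbf 1_{e\notin S}],\qquad V=(C/\epsilon+C)^2+\sigma_0^2 .
$$

Since $G=\mathbb E\bar F$, we have $\mathbb E_Q\xi=0$. The variance bound on $Y$ gives $\mathbb E_P\xi^2\le Vv$. Since $\mathbb E\Pi_x\le\kappa\Pi_x$ always holds,

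$$
\mathbb E_Q\xi^2\le V\sum_{x\notin S}\mathbb E\Pi_x\cdot\mathbb E(\bar F_x-G_x)^2\le\kappa Vv .
$$

Cauchy–Schwarz and the standard bound $\int(\sqrt{dP}-\sqrt{dQ})^2\le J$ now give

$$
|\mathbb E_P\xi|=\Big|\int\xi\,(dP-dQ)\Big|\le\sqrt{2(\mathbb E_P\xi^2+\mathbb E_Q\xi^2)J}\le\sqrt{4\kappa VvJ}.
$$

Thus $2|\mathbb E_P\xi|\le v+4\kappa VJ$. In $\mathbb E_P\xi$ we may replace $Y$ by $F_e^*$. Expanding the square therefore yields

$$
\begin{aligned}
\mathbb E[(G_e-F_e^*)^2\mathbf 1_{e\notin S}]
&=\mathbb E[(\bar F_e-F_e^*)^2\mathbf 1_{e\notin S}]-v-2\mathbb E_P\xi\\
&\le\mathbb E[(\bar F_e-F_e^*)^2\mathbf 1_{e\notin S}]+4\kappa VJ.
\end{aligned}\tag{5}
$$

Finally, insert (4) and (5) into (3), and use $Kh^2=A^*$ together with

$$
\frac{(1+4\epsilon)^2+4K\epsilon^2}{(1-\epsilon)^2}\le\frac{1+0.45\delta}{1-0.1\delta}\le1+\delta.\qquad∎
$$

The last lemma uses the offset symmetrization of [12].

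**Lemma 4.** Let $\mathcal H$ be a set of functions on a finite set, bounded by $B$ and contained in a linear space of dimension $D$. Let $\widehat\mu$ be the empirical law of $N$ independent draws $x_i$ from $\mu$. For $\delta\in(0,1]$,

$$
\mathbb E\sup_{f\in\mathcal H}\big\{\|f\|_\mu^2-(1+\delta)\|f\|_{\widehat\mu}^2\big\}\le\frac{9B^2D}{\delta N}.
$$

*Proof.* The expression in braces equals $(1+\frac\delta2)(\mu-\widehat\mu)f^2-\frac\delta2(\mu+\widehat\mu)f^2$. By symmetrization with independent uniform signs $\epsilon_i$, the left side is at most

$$
\frac2N\,\mathbb E\sup_{f\in\mathcal H}\sum_i\Big[\Big(1+\frac\delta2\Big)\epsilon_if(x_i)^2-\frac\delta2f(x_i)^2\Big].
$$

The contraction inequality remains valid with an additive term that does not involve the signs [15]. It lets us replace $(1+\frac\delta2)\epsilon_if(x_i)^2$ by $3B\epsilon_if(x_i)$. The supremum over the whole linear space is then $9B^2\|T\epsilon\|^2/(2\delta)$, where $T$ is an orthogonal projection of rank at most $D$. Since $\mathbb E\|T\epsilon\|^2\le D$, the claim follows. ∎

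### A.2 Proof of Theorem 1

By scaling, take $C=1$. Put

$$
d=p-2,\qquad\Lambda=\sqrt{kd},\qquad\mu=\frac{a+b}2,\qquad\eta=\frac{b-a}{b+a},
$$

and

$$
\gamma_1=\frac{2(1-\eta^2)}{2-\eta^2},\qquad\gamma_2=1-\frac{\eta^2}2 .
$$

If $a>0$, then $K=1/(1-\eta^2)$ and $\gamma_2/\gamma_1=\psi(K)=A^*$. If $a=0$, then $\gamma_1=0$. In both cases $\gamma:=\gamma_2-A\gamma_1>0$.

*The construction.* The matrix $X$ has three kinds of rows:

- for each $u\in[d]$ and each sign, $k$ copies of the ordinary row $(1,0,\pm\mathbf e_u^\intercal)$;
- two exceptional rows $(\Lambda,\pm1,0,\dots,0)$;
- $n-n_1$ zero rows, where $n_1=2kd+2$.

Its columns are orthogonal.

Let $\tau$ and $\omega_{uj}$, for $u\in[d]$ and $j\in[k]$, be independent uniform signs. The first two rows of $M^*$ are zero, and the others form the matrix $(\omega_{uj})$. Thus $F^*$ equals $\pm\omega_{uj}$ on the ordinary rows and vanishes elsewhere, so Assumption 1 holds. In column $j$, define

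$$
nk\,\Pi_x=\begin{cases}\mu(1\pm\eta\omega_{uj})&\text{on an ordinary row of type }(u,\pm),\\ \mu(1\pm\eta\tau)&\text{on the exceptional row with sign }\pm,\\ (n-\mu n_1)/(n-n_1)&\text{on a zero row.}\end{cases}
$$

These values sum to $nk$, and those in the first two lines lie in $\{a,b\}$. Take $n=\lceil c_0\max(pk,m)\rceil$ and put $\theta=2\mu/n$. Choose $c_0=c_0(a,b,A)$ so large that the third value lies in $[a,b]$ and $2m\theta\le\gamma/2$. Then Assumption 3 holds.

Let *cell $(u,j)$* consist of the $2k$ entries of column $j$ in rows of type $(u,\pm)$. Let the *exceptional cell* consist of the two exceptional rows. Every cell has mass $\theta$, whatever the signs are.

Suppose that column $j$ of a matrix $M$ is $(h,g,z_1,\dots,z_d)^\intercal$. Cell $(u,j)$ contributes

$$
\theta\big[h^2+(z_u-\omega_{uj})^2+2\eta\omega_{uj}h(z_u-\omega_{uj})\big]\tag{6}
$$

to $\|XM-F^*\|_\Pi^2$. The two exceptional entries of column $j$ contribute

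$$
\frac\theta k\big[\Lambda^2h^2+g^2+2\eta\tau\Lambda hg\big].\tag{7}
$$

*The competitor.* Give every column of $\bar M$ the values $h=\eta/(2-\eta^2)$, $g=-\eta\tau\Lambda h$ and $z=0$. This matrix has rank one. Summing (6) and (7) gives

$$
\mathcal A_1\le\theta kd\,\big[1-2\eta h+(2-\eta^2)h^2\big]=\theta kd\,\gamma_1 .
$$

*The estimator.* Fix $(u,j)$. With probability at least $1-2m\theta$, the sample meets neither cell $(u,j)$ nor the exceptional cell. On this event the likelihood does not involve $\omega_{uj}$ or $\tau$, so both remain uniform given the data and $\widehat M$. For $M=\widehat M$, the conditional expectation of (6) plus $1/d$ times (7) is then at least

$$
\theta(1-2\eta h+2h^2)\ge\theta\gamma_2 .
$$

Both contributions are always nonnegative. Summing over $(u,j)$, the risk averaged over the signs is at least $\theta kd(1-2m\theta)\gamma_2$. Some choice of signs therefore satisfies

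$$
\mathcal R(\widehat M)-A\,\mathcal A_1\ge\theta kd\,(\gamma-2m\theta)\ge\frac{\mu\gamma kd}n .
$$

Since $d\ge p/3$, the theorem follows. ∎

### A.3 Proof of Theorem 2

*Finite sets of competitors.* Let

$$
\mathcal D=\big\{F\in\mathcal L:\|F\|_F\le2C\sqrt{nq/a}\big\}.
$$

This ball contains every $F\in\mathcal L$ such that $\|F-F^*\|_\Pi\le C$ for some admissible $(\Pi,F^*)$. The matrices $X\bar MZ$ with ${\rm rank}(\bar M)\le r$ are exactly the elements of $\mathcal L$ of rank at most $r$. They form a closed set containing zero, so $\mathcal A_r\le C^2$ and the infimum is attained in $\mathcal D$.

After choosing orthonormal bases, $\mathcal L$ is isometric to a space of matrices of size at most $p\times k$, with ranks preserved. By [4, Lemma 3.1], the matrices of rank at most $r$ and unit Frobenius norm have an $\varepsilon$-net of size at most $(9/\varepsilon)^{(p+k+1)r}$. Adding a grid for the norm, we obtain a net $\mathcal N_r\subset\mathcal L$ for the matrices of rank at most $r$ in $\mathcal D$, with Frobenius precision $C\sqrt{nq/b}/m$ and

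$$
\log|\mathcal N_r|\le c_\kappa r(p+k)\log(2m).
$$

This precision is at most $C/m$ in every admissible norm $\|\cdot\|_\Pi$. Hence, in each model, some $\bar F\in\mathcal N_r$ satisfies

$$
\|\bar F-F^*\|_\Pi^2\le\mathcal A_r+3C^2/m.\tag{8}
$$

*Reduction to a prior.* Round each $Y_i$ independently to a neighboring multiple of $C$, preserving its conditional mean. The noise variance becomes at most $\sigma_0^2=\sigma^2+C^2$. The resulting observations $O_1,\dots,O_m$, including their positions, take countably many values.

The rules mapping these observations into $\mathcal D$ form a convex set, which is compact in the product topology. In each model, the risk is a convex function of the rule. It is also continuous, being a uniformly convergent series of continuous functions.

We use the following form of the minimax theorem [7]. Consider a family of continuous convex functions on a compact convex set. If every finite convex combination of them is nonpositive at some point, then all of them are nonpositive at a common point. It therefore suffices to prove the claimed inequality on average under each finitely supported prior on models, using a rule that may depend on the prior.

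*The rule for a given prior.* Assign to each model a rank $r\ge1$ and a matrix $\bar F\in\mathcal N_r$ satisfying (8). The constants below do not depend on this assignment, so we may take $r$ to attain the minimum in the theorem. Comparison with the weights $2^{-r}/|\mathcal N_r|$ bounds the Shannon entropy of $\bar F$ by

$$
\mathbb E\big[r\log2+\log|\mathcal N_r|\big]\le c_\kappa(p+k)\log(2m)\,\mathbb Er=:\Gamma .
$$

We now use the chain rule for information, as in [21, 19]. It gives an index $i\le m$ such that

$$
{\rm I}(\bar F;O_i\mid O_1,\dots,O_{i-1})\le\Gamma/m .
$$

Apply Lemma 3 conditionally on $O_1,\dots,O_{i-1}$, with $(e,Y)=O_i$, and output the resulting matrix $H$. If its conditional risk exceeds $C^2$, output zero instead. This only lowers the conditional risk, and it ensures that the output lies in $\mathcal D$. By (8), the average risk of this rule is at most

$$
(1+\delta)A^*\Big(\mathbb E\mathcal A_r+\frac{3C^2}m\Big)+c_\kappa\Big(\sigma_0^2+\frac{C^2}{\delta^2}\Big)\frac\Gamma m .
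$$

This is the required bound, after enlarging $c_\kappa$. A rule with values in $\mathcal L$ defines a coefficient estimator through $\widehat M=X^\dagger HZ^\dagger$, where $\dagger$ denotes the pseudoinverse. ∎

### A.4 Proof of Theorem 3

Take $C=1$. The first $p+1$ rows $x_i$ of $X$ satisfy a relation $\sum_{i\le p+1}w_ix_i=0$ in which every $w_i$ is nonzero. Reorder these rows so that $|w_p|$ and $|w_{p+1}|$ are the smallest, and normalize so that

$$
\sum_{i<p}|w_i|=1,\qquad|w_p|,|w_{p+1}|\le\frac1{p-1}.
$$

Let $\nu_i=\frac12|w_i|+\frac1{2(p-1)}$, a probability distribution on $[p-1]$.

*The sampling distribution.* We draw $st+1$ independent positions, which we call *slots*. Each column $j\le t$ has $s$ ordinary slots, whose rows have law $\nu$. There is also one exceptional slot, uniform on $\{p,p+1\}\times[t]$; call its row $i_*$. Each possible value of a slot has probability at least $1/(2p)$.

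Give every slot the mass

$$
\theta=\min\Big(\frac1{2st},\frac1{16m}\Big),
$$

adding masses when slots coincide, and put the remaining mass at $(1,1)$. This defines $\Pi$.

*The signal and the competitor.* Let $\epsilon_1,\dots,\epsilon_t$ be uniform signs, independent of each other and of the slots. For $j\le t$, define the labels

$$
y_{ij}=\epsilon_j\,{\rm sign}(w_i)\quad(i<p),\qquad y_{pj}=y_{p+1,j}=0 .
$$

By part 2 of Assumption 4, the column space of $X$ contains a vector $f_j$, bounded by one, that vanishes at $i_*$ and equals ${\rm sign}(w_i)$ at $i=1$ and at the rows of the ordinary slots of column $j$. Choose $f_j$ as a function of the slots only. By part 1, the column space also contains a vector $u$ with $u_i={\rm sign}(w_i)$ for all $i<p$ and $u_{i_*}=0$. Put

$$
F^*=\sum_{j\le t}\epsilon_jf_j\phi_j^\intercal,\qquad\bar F=u\Big(\sum_{j\le t}\epsilon_j\phi_j\Big)^{\!\intercal}.
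$$

Both matrices lie in $\mathcal L$ and equal $y$ on the support of $\Pi$. Moreover, $\bar F=X\bar MZ$ for a rank-one $\bar M$.

Let $\Omega=\{\|F^*\|_\infty\le1\}$. The first $t$ columns of $F^*$ are always bounded by one. For the other columns, Hoeffding's inequality and part 3 give

$$
\mathbb P(\Omega^c)\le2nq\,e^{-5\log(nq)}=2(nq)^{-4}.
$$

*What the data reveal.* Each observation selects a slot, or the position $(1,1)$, with probabilities that do not depend on where the slots lie. Let $\mathcal F$ be generated by the signs, these selections, the positions of the selected slots, the noise and the estimator's randomization. Then $\widehat M$ and $y$ are $\mathcal F$-measurable. Given $\mathcal F$, every unselected slot retains its original law.

Consider the following three $\mathcal F$-measurable events:

- the exceptional slot is not selected;
- at most $st/4$ ordinary slots are selected;
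- $\mathbb P(\Omega^c\mid\mathcal F)\le1/(4p)$.

By Markov's inequality, they fail with probabilities at most $1/16$, $1/4$ and $8p(nq)^{-4}\le1/8$, respectively. So all three hold with probability at least $1/2$. Suppose that they do.

At least $t/2$ columns then have $s/2$ or more unselected ordinary slots; call these columns *good*. For an unselected slot $\zeta$ and each of its possible values $x$,

$$
\mathbb P(\zeta=x,\ \Omega\mid\mathcal F)\ge\mathbb P(\zeta=x)-\frac1{4p}\ge\frac12\mathbb P(\zeta=x).
$$

Writing $D_{ij}=(X\widehat MZ)_{ij}-y_{ij}$, we obtain

$$
\mathbb E\big[\|X\widehat MZ-F^*\|_\Pi^2\mathbf 1_\Omega\,\big|\,\mathcal F\big]\ge\frac\theta2\sum_{j\text{ good}}Q_j,\qquad
Q_j=\frac s4\sum_{i<p}|w_i|D_{ij}^2+\frac{D_{pj}^2+D_{p+1,j}^2}{2t}.
$$

*The linear constraint.* Every column of $X\widehat MZ$ satisfies the relation with coefficients $w_i$. Hence $\sum_{i\le p+1}w_iD_{ij}=-\epsilon_j$. By Cauchy–Schwarz and $st\le(p-1)^2$,

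$$
1\le Q_j\Big(\frac4s+\frac{4t}{(p-1)^2}\Big)\le\frac{8Q_j}s .
$$

Consequently,

$$
\mathbb E\big[\|X\widehat MZ-F^*\|_\Pi^2\mathbf 1_\Omega\big]\ge\frac12\cdot\frac\theta2\cdot\frac t2\cdot\frac s8=\frac{\theta st}{64}\ge2^{-10}\min\Big(1,\frac{st}m\Big).
$$

Some realization of the slots and signs in $\Omega$ has at least this risk. ∎

### A.5 Proof of Corollary 2

(a) Take $s=\lfloor(p+1)/2\rfloor-2$, $t=\min(k,p-1)$ and $\phi_j=\mathbf e_j$. The only relation among the rows of $X$ has equal coefficients, which gives part 1 of Assumption 4. For part 2, spread the negative of the prescribed sum evenly over the remaining coordinates. Part 3 is immediate. We have $st\ge pk/12$, and the competitor satisfies $\|\bar M\|_F=C\|u\|\sqrt t\le Cp\sqrt k$.

(b) Transposing the problem if necessary, assume $p\ge k$. Put $L=\log(nq)$, $s=\lfloor cp/L\rfloor$ with $c$ small, and $t=\lfloor k/(160L)\rfloor$. Both integers are positive when $c_0$ is large. Part 1 holds almost surely.

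With probability at least $1-2e^{-c'p}$, for a numerical $c'>0$, the restricted isometry constant of order $3(s+2)$ of $X^\intercal/\sqrt p$ is below $1/3$ [8, Chapter 9]. Under this condition, [5, Lemma 2.2] extends any vector $z$ prescribed on at most $s+2$ coordinates to an element of the column space of $X$ whose other entries are bounded by $\|z\|_2/\sqrt{s+2}$. This proves part 2.

Let $Z_0$ consist of the first $t$ columns of $Z$, and let the $\phi_j$ be the rows of $(Z_0^\intercal Z_0)^{-1}Z_0^\intercal Z$. With probability at least $1-e^{-k/32}$, the least singular value of $Z_0$ is at least $\sqrt k/2$ [8, Chapter 9]. Given such a $Z_0$ and $l>t$, the vector $(\phi_j(l))_j$ is centered Gaussian with covariance at most $(4/k)\mathbf I_t$. Since $\mathbb P(\chi_t^2>2t+3x)\le e^{-x}$ [10], with conditional probability at least $1-qe^{-2L}$ we have

$$
\max_{l>t}\sum_j\phi_j(l)^2\le\frac{8t+24L}k\le\frac1{10L},
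$$

provided $c_0\ge480$. This proves part 3, and Theorem 3 gives the lower bound.

Finally, a $p\times p$ standard Gaussian matrix $W$ satisfies $\mathbb P(\|W^{-1}\|_{\rm op}\ge x)\le2.35\sqrt p/x$ [9]. So, with probability at least $1-1/(nq)$, all $p\times p$ submatrices of the first $p+1$ rows of $X$ have inverses of norm at most $\sqrt p(nq)^3$. Then $u=Xv$ with $\|v\|\le p(nq)^3$, and we may take

$$
\bar M=C\,v\,\big(Z_0(Z_0^\intercal Z_0)^{-1}\epsilon\big)^\intercal .
$$

The last factor has squared norm at most $4t/k\le1$, so $\|\bar M\|_F\le C(nq)^4$. For $c_0$ large, the failure probabilities sum to at most $3/(nq)$. ∎

### A.6 Proof of Theorem 4

(a) The sampled entries of the elements of $\mathcal B$ form a closed convex subset of a subspace of $\mathbb R^m$ of dimension at most $pk$. Projection onto a convex set is a contraction, so the fitting error is bounded by the norm of the noise projected onto that subspace. The expected empirical squared error is thus at most $\sigma^2pk/m$. Apply Lemma 4 to $\mathcal B-F^*$ with $B=2C$ and $\delta=1$.

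(b) Let $\widehat\Pi$ be the empirical law of the new positions, and let $H=X\widehat MZ$ minimize $\|H-\widehat F\|_{\widehat\Pi}$ over $\mathcal B$. By convexity, $\|H-F^*\|_{\widehat\Pi}\le\|\widehat F-F^*\|_{\widehat\Pi}$. The measure $\widehat\Pi$ is independent of $\widehat F$ and has mean $\Pi$, so

$$
\mathbb E\|H-F^*\|_{\widehat\Pi}^2\le\mathbb E\|\widehat F-F^*\|_\Pi^2.\tag{9}
$$

Now apply Lemma 4 to $\mathcal B-F^*$.

(c) Use the same estimator with $\widehat\Pi=\widehat\Pi_1\otimes\widehat\Pi_2$, the product of the empirical marginals. These marginals are independent because $\Pi=\Pi_1\otimes\Pi_2$, so (9) still holds.

Let $U_1$ and $U_2$ be the suprema in Lemma 4 over the vectors bounded by $2C$ in the column space of $X$ and in the row space of $Z$, respectively. Applying them to each column and then to each row of $D=H-F^*$ gives

$$
\|D\|_\Pi^2\le(1+\delta)\|D\|^2_{\widehat\Pi_1\otimes\Pi_2}+U_1\le(1+\delta)^2\|D\|_{\widehat\Pi}^2+U_1+2U_2 .
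$$

By Lemma 4, $\mathbb E[U_1+2U_2]\le36C^2(p+2k)/(\delta N)$. Together with (9), this proves the claim. ∎
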